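# Marginal Likelihood of Linear Dynamical Systems, Uniformly in the Number and the Length of Sequences

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A linear dynamical system with redundant hidden states is a singular model, so the Laplace approximation of its marginal likelihood fails. Naito and Yamazaki bounded its free energy from above when the true model is white noise, the sequence length $T$ is fixed, and the number $n$ of sequences grows. Time-series data, however, often consist of one long sequence. In this paper the free energy is determined up to a remainder that is bounded uniformly in both $n$ and $T$. For white noise, the formula holds in all dimensions and needs no stability condition on the prior. A second uniform formula covers almost every stable true system with at least as many states as outputs. For fixed $T$, the exact coefficients are obtained for every true system, with no genericity assumption.

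**key words:** *Bayesian learning, state space model, singular model, single trajectory*

## 1. Introduction

Linear dynamical systems (LDS) describe a time series as the noisy output of a hidden linear recursion. The dimension of the hidden state is usually unknown, and the marginal likelihood is a standard tool for choosing it. When the information matrix is nonsingular, the Laplace method gives BIC [1] and its refinements for state space models [2]. A model with redundant states does not meet this condition. In ARMA models the same phenomenon is called root cancellation, and its effects on likelihood ratios and posteriors have long been recognized [3], [4].

For independent samples, Watanabe's theory expresses the marginal likelihood of a singular model through a pole of a zeta function [5]. The pole has been computed for reduced rank regression [6] and for deep linear networks (see [7]).

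The closest work is that of Naito and Yamazaki [8], [9]. They regard each sequence of fixed length as one sample and take white noise as the true model. In [9] they obtain upper bounds for all dimensions, and the exact value for the scalar model with zero initial state. They leave true models with hidden states as an open problem.

A fixed length is a serious restriction. If only one sequence is available, a formula for $n\to\infty$ says nothing, because its remainder depends on $T$. We therefore treat $n$ and $T$ as independent variables and prove matching upper and lower bounds. To our knowledge, such formulas have not been given for redundant LDS, even for $n=1$. The same tools solve the fixed-length problem for every true system.

Section 2 recalls the Bayesian quantities, and Sect. 3 states the theorems. Section 4 contains the proofs. The results are discussed in Sect. 5 and summarized in Sect. 6.

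## 2. Bayesian Learning from Sequences and Singularities

Let $X^n=(X_1,\dots,X_n)$ be independent sequences $X_i=(x^i_1,\dots,x^i_T)$ with true density $p^*(X)$, and put $N=nT$. For a learning model $p(X|\omega)$ and a prior $\varphi(\omega)$, the normalized marginal likelihood and the free energy are

$$Z=\int\prod_{i=1}^n\frac{p(X_i|\omega)}{p^*(X_i)}\,\varphi(\omega)d\omega,\qquad F(n,T)=-\mathbb E^*[\ln Z]. \tag{1}$$

Here $\mathbb P^*,\mathbb E^*$ refer to the true law of $X^n$, and $\mathbb P_\omega,\mathbb E_\omega$ to its law under $\omega$. The Kullback information of one sequence is

$$H(\omega)=\int p^*(X)\ln\frac{p^*(X)}{p(X|\omega)}dX .$$

The difference $F(n+1,T)-F(n,T)$ is the Bayes generalization error. By the chain rule, $F(1,T)$ is the accumulated Kullback error of one-step Bayes prediction along a single sequence.

For fixed $T$, the theory in [5] leads to the form

$$F(n,T)=\lambda_1\ln n-(m_1-1)\ln\ln n+O(1)\qquad(n\to\infty). \tag{2}$$

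For a smooth prior, $-\lambda_1$ is the largest pole of $\int H(\omega)^z\varphi(\omega)d\omega$ and $m_1$ is its order. Since $H$ changes with $T$, we estimate $Z$ directly and do not rely on Eq. (2).

## 3. Analysis of the Singularities

### 3.1 Formulation of the Learning and True Models

The learning model is that of [9]:

$$z_{t+1}=Az_t+Dw_t,\qquad x_t=Cz_t+v_t. \tag{3}$$

Here $z_t\in\mathbf R^q$, $x_t\in\mathbf R^p$, $D\in\mathbf R^{q\times q}$, and the noises are independent standard normal vectors. The parameter is $\omega=(A,C,D,z_1)$. We put $\iota=1$ when $z_1$ is learned, and $\iota=0$ when it is fixed at the origin.

The true model is a system $(A^*,C^*,D^*,z_1^*)$ of the same form with $q^*\le q$ states, where $z_1^*=0$ if $\iota=0$. We take it to be minimal: $(C^*,A^*)$ is observable and $(A^*,(z_1^*,D^*))$ is controllable. This loses no generality, since removing unobservable and unreachable states does not change the law of $X$. White noise is the case $q^*=0$. We write

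$$k=q-q^*,\qquad \ell=q+q^*,\qquad r=\operatorname{rank}D^*.$$

Two assumptions hold throughout.

- The length satisfies $T\ge\ell+1$. This is weaker than the condition $T>\dim\omega$ in [9].
- The prior density is bounded, has compact support, and is bounded away from zero near
$$\omega^\circ=\Big(A^*\oplus0,\ (C^*,0),\ D^*\oplus0,\ \tbinom{z_1^*}{0}\Big).$$

A matrix is *stable* if its spectral radius is less than one. For stable $A$, let $P=\sum_{i\ge0}A^iDD^\top (A^i)^\top$, and define $P^*$ likewise. The bracket $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise, and $\ln_+=\max\{\ln,0\}$.

### 3.2 The Main Results

In Theorems 1 and 2, the term $O(1)$ is bounded over all $n\ge1$ and all $T\ge\ell+1$. The first theorem concerns the true model of [9]. The support of the prior may contain unit roots and explosive matrices.

**Theorem 1:** Let the true model be white noise. If $z_1=0$ is fixed, then

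$$F(n,T)=\frac q4\min\{p,q\}\ln (nT)-q\,[p=q]\ln\ln (nT)+O(1). \tag{4}$$

If $z_1$ is learned, then

$$F(n,T)=\begin{cases}\dfrac{pq}4\ln (nT)+\dfrac q4\ln_+\dfrac nT-q\ln\Lambda+O(1)&(p\le q),\\[3mm] \dfrac{q^2}4\ln (nT)+\dfrac q2\ln n-q\ln\Lambda+O(1)&(p>q),\end{cases} \tag{5}$$

where

$$\Lambda=1+[p=1]\ln_+\frac nT+[p=q]\ln_+\frac Tn+[p=q+1]\ln n .$$

The next theorem allows hidden states in the true model.

**Theorem 2:** Suppose that $A^*$ is stable, $D^*$ is nonsingular, $C^*$ has rank $p$, and $(A^*,P^*C^{*\top})$ is controllable. Suppose that $A$ is stable on the support of the prior. Put

$$d_1=2pq^*-\frac{p(p-1)}2,\qquad d_2=\iota q^*+\frac{(q^*-p)(q^*-p+1)}2 .$$

If $d_2>0$, then

$$F(n,T)=\frac{d_1+kp}2\ln(nT)+\frac{d_2}2\ln n-k\ln\ln T+O(1). \tag{6}$$

If $d_2=0$, the same formula holds with $\ln\ln(nT)$ in place of $\ln\ln T$.

The conditions on the true system hold for almost every stable system with $q^*\ge p$. Indeed, they say that certain rational functions do not vanish. They are all satisfied when $A^*$ is diagonal with distinct entries, $P^*=I$, and $C^*$ has rank $p$ and no zero column.

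For fixed length, no condition on the true system is needed.

**Theorem 3:** For every true system and every fixed $T\ge\ell+1$, Eq. (2) holds with

$$\lambda_1=\frac{q^*(p+r+\iota)}2-\frac{r(r-1)}4+\frac{(q^*-r)(q-r)}4+\frac k4\min\{2p,\ p+r+\iota,\ q+r+2\iota\}, \tag{7}$$

$$m_1=\begin{cases}k+1&(p=r+\iota\ \text{ or }\ p=q+\iota),\\ 1&(\text{otherwise}).\end{cases} \tag{8}$$

In all three theorems, the proofs also give $\mathbb E^*|\ln Z+F(n,T)|=O(1)$. Thus the formulas describe the random variable $-\ln Z$ as well as its mean.

## 4. Proofs of the Results

Section 4.1 reduces the free energy to a prior volume and gives the volume estimates. Sections 4.2–4.4 apply them to the three theorems.

The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $n$, $T$ or the tolerances introduced below, except that $T$ is fixed in Sect. 4.4. The letter $\alpha$ denotes small positive constants of this kind.

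### 4.1 Basic Lemmas

A bar denotes the value of a quantity at $\omega$ minus its true value. Let $\mathcal O$ be the matrix with block rows $C,CA,\dots,CA^{\ell-1}$, and put

$$\mu_i=CA^iz_1,\qquad R_{ij}=CA^iDD^\top(CA^j)^\top,\qquad \delta(\omega)=\max_{0\le i,j<\ell}\{\|\bar\mu_i\|,\|\bar R_{ij}\|\}.$$

The mean $\mu$ and the covariance $\Sigma$ of one sequence are given by

$$\mathbb E_\omega x_t=\mu_{t-1},\qquad \operatorname{Cov}(x_{t+j},x_t)=[j=0]I+\sum_{i=0}^{t-2}R_{i+j,i}\quad(j\ge0). \tag{9}$$

By the Cayley–Hamilton theorem, $\bar\mu_i$ and $\bar R_{ij}$ satisfy a linear recurrence of order $\ell$ in each index. Its characteristic polynomial is the product of those of $A$ and $A^*$.

Adding the reverse divergence to $H$ and using $\Sigma,\Sigma^*\succeq I$ gives

$$H\le\tfrac12\operatorname{Tr}(\Sigma^{-1}\bar\Sigma\Sigma^{*-1}\bar\Sigma)+\tfrac12\bar\mu^\top(\Sigma^{-1}+\Sigma^{*-1})\bar\mu\le\|\bar\Sigma\|^2+\|\bar\mu\|^2. \tag{10}$$

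The first lemma combines three familiar devices: the Jensen bound [10], tests on shells [11], and the square root of the marginal likelihood [12].

**Lemma 1:** Let $\Delta(\omega)\ge0$ and $V>0$ depend on $n$ and $T$. Assume that there are constants $\alpha,\kappa>0$ such that the following hold uniformly in $u\ge1$.

(a) $\varphi\{\Delta\le u\}\lesssim u^\kappa V$.

(b) $\varphi\{nH\le1/\alpha\}\gtrsim V$.

(c) Some event $\mathcal E_u$ satisfies $\mathbb P^*(\mathcal E_u)\lesssim e^{-\alpha u}$, and $\mathbb P_\omega(\mathcal E_u^c)\lesssim e^{-\alpha u}$ for all $\omega\in\operatorname{supp}\varphi$ with $\Delta(\omega)\ge u$.

Then $\mathbb E^*|\ln Z-\ln V|=O(1)$.

Condition (c) holds if there is a statistic $Y$ of fixed dimension with $\|\mathbb E_\omega Y-\mathbb E^*Y\|\gtrsim\Delta(\omega)$, whose entries are polynomials of degree at most two with variances uniformly bounded on $\operatorname{supp}\varphi$.

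**Proof:** Restrict the integral in Eq. (1) to the set in (b). Jensen's inequality gives $\mathbb E^*\ln(Z/V)\ge-O(1)$.

Let $Z_u$ be the part of $Z$ coming from $\{u\le\Delta<2u\}$. Apply the Cauchy–Schwarz inequality on $\mathcal E_u$ and on its complement:

$$\mathbb E^*Z_u^{1/2}\le\big(\mathbb P^*(\mathcal E_u)\,\varphi\{\Delta<2u\}\big)^{1/2}+\Big(\int_{u\le\Delta<2u}\mathbb P_\omega(\mathcal E_u^c)\varphi\,d\omega\Big)^{1/2}\lesssim(u^\kappa e^{-\alpha u}V)^{1/2}.$$

The set $\{\Delta<1\}$ contributes at most $\varphi\{\Delta<1\}^{1/2}$. Summing over $u=1,2,4,\dots$ gives $\mathbb E^*(Z/V)^{1/2}=O(1)$. Hence $\mathbb E^*\ln_+(Z/V)=O(1)$, and the first claim follows.

A polynomial of degree at most two in Gaussian variables, with variance at most one, differs from its mean by more than $u$ with probability $O(e^{-\alpha u})$, with universal constants [13, Theorem 6.7]. So we may take $\mathcal E_u=\{\|Y-\mathbb E^*Y\|>\alpha u\}$. **(End of Proof)**

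Let $\tilde X_i$ consist of the first $\ell+1$ outputs of $X_i$, and put $Y^{(1)}=n^{-1/2}\sum_i(\tilde X_i,\tilde X_i\tilde X_i^\top)$. Its variances are bounded on the support of the prior. By Eq. (9), the $R_{ij}$ with $i,j<\ell$ are differences of blocks of the covariance of $\tilde X_i$. The means are bounded, so

$$\|\mathbb E_\omega Y^{(1)}-\mathbb E^*Y^{(1)}\|\gtrsim\sqrt n\,\delta(\omega). \tag{11}$$

We turn to volumes. For positive tolerances $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_h)$ and $0<\tau\le1$, define

$$\psi_\tau(\boldsymbol\epsilon)=p\int_0^\tau t^{p-1}\prod_{j=1}^h\min\{1,\epsilon_j/t\}\,dt,\qquad\psi=\psi_1 . \tag{12}$$

This function increases in each $\epsilon_j$. It satisfies $\psi_\tau(u\boldsymbol\epsilon)\le u^h\psi_\tau(\boldsymbol\epsilon)$ and $\psi_\tau\le u^p\psi_{\tau/u}$ for $u\ge1$. Constant factors in $\epsilon_j$ and $\tau$ are therefore harmless.

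The next lemma says that each redundant state contributes one factor $\psi$, however different the tolerances are. The pivoting in its proof is in the spirit of the recursive blow-ups in [6].

**Lemma 2:** Let $a\in\mathbf R^{k\times k}$, $b=(b_1,\dots,b_h)\in\mathbf R^{k\times h}$ and $c\in\mathbf R^{p\times k}$. Write $|y|_{a,c}=\max_{0\le i<k}\|ca^iy\|$. For a fixed bounded set $U$,

$$\operatorname{Vol}\{(a,b,c)\in U:\ |b_j|_{a,c}\le\epsilon_j\text{ for all }j\}\lesssim\psi(\boldsymbol\epsilon)^k .$$

If $U$ is a neighborhood of the origin, the part of this set with $\|c\|\le\tau$ has volume $\gtrsim\psi_\tau(\boldsymbol\epsilon)^k$.

**Proof:** We prove the upper bound by induction on $k$, the case $k=0$ being trivial. After rescaling, it suffices to bound the probability of the set when all entries are independent and uniform on $[-1,1]$.

Put $\eta_i=\min_j\epsilon_j/|b_{ij}|$. At the cost of a factor $k$, we may add the requirement that $\eta=\eta_1$ is the smallest $\eta_i$. Condition on the first row of $b$. Let the minimum defining $\eta$ be attained at $j_0$, and put $s_j=\min\{1,\epsilon_j/\eta\}$. The requirement says that $|b_{ij}|\le s_j$ for all $i,j$, and it has conditional probability $(\prod_js_j)^{k-1}$. Condition further on this event and on the column $b_{j_0}$.

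The vector $b_{j_0}/b_{1j_0}$ has the form $\binom1y$, with the entries of $y$ in $[-1,1]$. Change the state basis by $\begin{pmatrix}1&0\\y&I\end{pmatrix}$, so that this vector becomes the first basis vector $\mathbf e$. The change is bounded and preserves volume. In the new basis, write

$$a=\begin{pmatrix}*&*\\f&a'\end{pmatrix},\qquad c=(c_1,c'),\qquad b_j=\binom{b_{1j}}{s_jb_j'}\quad(j\ne j_0),$$

and set $b'_{j_0}=f$. The variables $(c_1,a',b',c')$ have a bounded conditional density with bounded support.

The constraint on $b_{j_0}$ reads $|\mathbf e|_{a,c}\le\eta$. In particular $\|c_1\|\le\eta$. For bounded $x\in\mathbf R^{k-1}$, induction on $i$ shows that $a^i\binom0x-\binom0{a'^ix}$ is a bounded linear combination of $\mathbf e,a\mathbf e,\dots,a^{i-1}\mathbf e$. Thus

$$\|c'a'^ix\|\le\Big\|ca^i\tbinom0x\Big\|+O(\eta)\qquad(i<k-1).$$

Apply this to $\binom0f=a\mathbf e-a_{11}\mathbf e$ and to $\binom0{b_j'}=(b_j-b_{1j}\mathbf e)/s_j$. For every $j$ we obtain

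$$|b'_j|_{a',c'}\lesssim\tilde\epsilon_j:=\max\{\epsilon_j,\eta\}.$$

By the induction hypothesis, the probability is at most a constant times

$$\mathbb E\Big[\min\{1,\eta\}^p\Big(\psi(\tilde{\boldsymbol\epsilon})\prod_js_j\Big)^{k-1}\Big].$$

Since $s_j\le1$ and $s_j\tilde\epsilon_j=\epsilon_j$, we have $\psi(\tilde{\boldsymbol\epsilon})\prod_js_j\le\psi(\boldsymbol\epsilon)$. Also $\mathbb P(\eta>t)=\prod_j\min\{1,\epsilon_j/t\}$, so $\mathbb E\min\{1,\eta\}^p=\psi(\boldsymbol\epsilon)$. This proves the upper bound.

For the lower bound, keep $a$ near a small diagonal matrix with distinct entries. Diagonalize it by a matrix near $I$. In that basis, with $c_i$ the columns of $c$, it suffices that

$$\|c_i\|\le\alpha\tau,\qquad|b_{ij}|\le\alpha,\qquad\|c_i\||b_{ij}|\le\alpha^2\epsilon_j .$$

These conditions separate over $i$ and define a set of volume $\asymp\psi_\tau(\boldsymbol\epsilon)^k$. **(End of Proof)**

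Next we separate the true states from the redundant ones. The construction is an explicit version of the slices used for quiver representations [14]. The factors $M_K,M_L$ below come from coprime factorization [15]. We use three standard facts of linear system theory [16]:

- The reachable subspace modulo its unobservable part is a minimal realization.
- Minimal realizations of one transfer function are similar.
- Feedback can place the eigenvalues of a controllable pair arbitrarily, and preserves controllability.

**Lemma 3:** Let $B^*\in\mathbf R^{q^*\times h}$, and let a prime denote the first $h'$ columns of a matrix. Assume that $(C^*,A^*)$ is observable, $(A^*,B^{*\prime})$ is controllable, and $\epsilon_1=\dots=\epsilon_{h'}=\min_j\epsilon_j$. For $B\in\mathbf R^{q\times h}$, put

$$e_j=\max_{0\le i<\ell}\|CA^iB_j-C^*A^{*i}B_j^*\|,\qquad \mathcal V_\tau=\epsilon_1^{pq^*}(\epsilon_1\cdots\epsilon_h)^{q^*}\psi_\tau(\boldsymbol\epsilon)^k .$$

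For a fixed bounded set $U$,

$$\operatorname{Vol}\{(A,B,C)\in U:\ e_j\le\epsilon_j\text{ for all }j\}\lesssim\mathcal V_1.$$

Suppose also that all $\epsilon_j\le1$ and that $U$ is a neighborhood of $(A^*\oplus0,\binom{B^*}0,(C^*,0))$. Then the part of this set on which $\sigma_{q^*+1}(\mathcal O)\le\tau$ has volume $\gtrsim\mathcal V_\tau$. Here $\sigma_{q^*+1}$ is the $(q^*+1)$th largest singular value, taken as zero if $k=0$.

**Proof:** For $q^*=0$ this is Lemma 2, so let $q^*>0$. Put $e'=\max_{j\le h'}e_j$. The upper bound is trivial when $\epsilon_1$ is bounded below. By compactness, it is enough to prove it near each zero of $e'$.

*Reduction to a direct sum.* At such a zero, $(A,B',C)$ and $(A^*,B^{*\prime},C^*)$ have the same transfer function. In a suitable basis,

$$A=\begin{pmatrix}*&*&*\\0&A^*&*\\0&0&*\end{pmatrix},\qquad B'=\begin{pmatrix}*\\B^{*\prime}\\0\end{pmatrix},\qquad C=(0,C^*,*).$$

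Conjugate by $\operatorname{diag}(tI,I,t^{-1}I)$ and let $t\to0$. After reordering, the limit is a direct sum $(A^*\oplus a_0,\binom{B^{*\prime}}0,(C^*,0))$. A fixed similarity preserves every $e_j$ and multiplies volumes by a constant. Hence it suffices to work in an arbitrarily small neighborhood of such a direct sum, with the other columns of $B$ in a bounded set.

*Coordinates.* Take a circle centered at $0$ that encloses the spectra of $A^*$ and $a_0$. Choose $K$ and $L$ so that $A_K=A^*-B^{*\prime}K$ and $A_L=A^*-LC^*$ have disjoint spectra outside the circle. Consider the affine family

$$A=\begin{pmatrix}A^*+L\dot C+\dot B'K&Lc\\b'K&a\end{pmatrix},\qquad B=\binom{B^*+\dot B}b,\qquad C=(C^*+\dot C,\ c). \tag{13}$$

It is defined by fixing the $(1,1)$, $(1,2)$ and $(2,1)$ blocks of $A-\binom L0C-B'(K,0)$. At the direct sum, the similarity $I+W$ with $W_{22}=0$ changes these blocks, to first order, by

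$$W_{11}A_K-A_LW_{11},\qquad W_{12}a_0-A_LW_{12},\qquad W_{21}A_K-a_0W_{21}.$$

These three linear maps are invertible because the spectra are disjoint. Therefore $(W,\dot B,\dot C,a,b,c)$ are local coordinates, and the $e_j$ do not depend on $W$.

*The errors in these coordinates.* For $\zeta$ on the circle, let $\Phi,\Phi_K,\Phi_L$ be the inverses of $\zeta-A^*$, $\zeta-A_K$, $\zeta-A_L$. Put

$$G=C(\zeta-A)^{-1}B,\quad S=c(\zeta-a)^{-1}b,\quad M_L=I+C^*\Phi L,\quad M_K=I+K\Phi B^{*\prime}.$$

The matrices $M_L$ and $M_K$ are invertible on the circle, and

$$M_L^{-1}C^*\Phi=C^*\Phi_L,\qquad\Phi B^{*\prime}M_K^{-1}=\Phi_KB^{*\prime}.$$

The columns $\bar G_j$ and $S_j$ are strictly proper, with monic denominators of degrees $\ell$ and $k$ whose roots stay in a compact subset of the open disc. Their numerator coefficients are related to their first Laurent coefficients by bounded unipotent triangular matrices. Hence $\|\bar G_j\|\asymp e_j$ and $\|S_j\|\asymp|b_j|_{a,c}$, in both the supremum norm and the $L^2$ norm on the circle.

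Write $(\zeta-A)^{-1}B=\binom{\xi_1}{\xi_2}$ and $y=\dot C\xi_1+c\xi_2$. Equation (13) gives

$$y=\dot C\xi_1+S+S'K\xi_1,\qquad\xi_1=\Phi(B^*+\dot B+\dot B'K\xi_1+Ly),\qquad G=C^*\xi_1+y.$$

Consequently,

$$M_L^{-1}\bar G=\dot C\xi_1+(S+C^*\Phi_L\dot B)+(S'+C^*\Phi_L\dot B')K\xi_1. \tag{14}$$

Let $\rho=\|\dot C\|+\|\dot B'\|+\|S'\|$. The matrix $\xi_1$ is bounded, and $\xi_1'\to\Phi B^{*\prime}$ as the neighborhood shrinks. Equation (14) therefore yields

$$M_L^{-1}\bar G'M_K^{-1}=\dot C\Phi_KB^{*\prime}+C^*\Phi_L\dot B'+S'+o(\rho), \tag{15}$$

$$M_L^{-1}\bar G_j=C^*\Phi_L\dot B_j+S_j+O(\rho). \tag{16}$$

The function $S$ has only negative Fourier modes, so it is orthogonal to the terms containing $\Phi_K$ or $\Phi_L$. The first two terms of Eq. (15) have disjoint poles. By controllability and observability, their sum vanishes only if $\dot C=0$ and $\dot B'=0$. Thus $e'\asymp\rho$, and Eq. (16) gives $e_j+\rho\asymp\|\dot B_j\|+\|S_j\|+\rho$.

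Up to constant factors, the constraints are therefore

$$\|\dot C\|\le\epsilon_1,\qquad\|\dot B_j\|\le\epsilon_j,\qquad|b_j|_{a,c}\le\epsilon_j\qquad(1\le j\le h).$$

Lemma 2 now gives the upper bound. For the lower bound, take $a_0=0$. In Eq. (13), the last $k$ columns of $\mathcal O$ vanish when $c=0$. Hence $\sigma_{q^*+1}(\mathcal O)\lesssim\|c\|$, and the second part of Lemma 2 applies. **(End of Proof)**

The last two lemmas are needed only for Theorem 2. The stationary covariances are quadratic in $D$, and this quadratic map may have critical points among the true parameters. We show that such points do not enlarge the order of the volume.

Let $\nu_q$ be the measure $(\det Q)^{-1/2}dQ$ on the positive definite matrices in $\mathrm{Sym}_q$. Up to a constant, it is the image of Lebesgue measure under $D\mapsto DD^\top$ [17, Theorem 2.1.14]. We use the trace inner product on $\mathrm{Sym}_q$.

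Call a linear surjection $\pi:\mathrm{Sym}_q\to\mathbf R^m$ *split at* $Q_0\succeq0$ if there are subspaces with $V_1+V_2=\mathbf R^q$ such that

$$x^\top Yx=0\quad\text{whenever }x\in V_1\cup V_2,\ Y\in\operatorname{Im}\pi^\top,\ YQ_0=0 .$$

**Lemma 4:** Let $\pi$ be split at $Q_0$. There are $\eta>0$ and a neighborhood $U$ of $Q_0$ such that

$$\nu_q(f^{-1}(\mathcal N))\lesssim\operatorname{Vol}(\mathcal N).$$

This holds uniformly over Borel sets $\mathcal N\subset\mathbf R^m$ and over maps $f$, defined on Borel subsets of $U$, for which $f-\pi$ is $\eta$-Lipschitz.

**Proof:** We use induction on $j=\dim\ker Q_0$, for all $q$ simultaneously.

First let $Q_0=0$, so that $q=j$. The case $j=0$ is trivial. Otherwise, shrink $V_2$ to a complement of $V_1$. Each $Y\in\operatorname{Im}\pi^\top$ is determined by its $V_1\times V_2$ block, so $m\le j^2/4$.

The map $\pi$ is split at every $Q\succeq0$. Each point of the compact shell $\{Q\succeq0:1/2\le\|Q\|\le1\}$ has a kernel of dimension less than $j$. By induction and a finite cover, the assertion holds on this shell. Apply it to the map $Q\mapsto f(tQ)/t$. Since $\nu_j$ is homogeneous of degree $j^2/2$, the shell scaled by $t$ contributes $\lesssim t^{j^2/2-m}\operatorname{Vol}(\mathcal N)$. The sum over $t=1,1/2,1/4,\dots$ converges.

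For general $Q_0$, a congruence makes $Q_0=I\oplus0$. Use the coordinates $u=(Q_{11},Q_{21})$ and $S=Q_{22}-Q_{21}Q_{11}^{-1}Q_{12}$. Near $Q_0$ we have $\nu_q\lesssim du\,\nu_j(dS)$. The coordinate change has derivative $I$ at $Q_0$, so $f-\pi$ is $2\eta$-Lipschitz in the new coordinates on a small neighborhood. After linear changes of $u=(u',u'')$ and of the target,

$$\pi(u,S)=(u'+\pi_1S,\ \pi_2S).$$

Every element of $\operatorname{Im}\pi_2^\top$, padded with zeros, lies in $\operatorname{Im}\pi^\top$ and annihilates $Q_0$. Projecting $V_1,V_2$ to the last $j$ coordinates shows that $\pi_2$ is split at $0$.

Write $f=(f_1,f_2)$, fix $u''$, and take $\eta$ small. For fixed $S$, the map $u'\mapsto y=f_1$ has a $2$-Lipschitz inverse, so $du'\lesssim dy$. On each level set of $f_1$, the variable $u'$ is a Lipschitz function of $S$ with a uniformly bounded constant. Hence $f_2-\pi_2$ is an $O(\eta)$-Lipschitz function of $S$ on that level set. By the case already proved, the $\nu_j$-measure of the $S$ with $(y,f_2)\in\mathcal N$ is at most a constant times the volume of the section of $\mathcal N$ at $y$. Integration over $y$ and $u''$ finishes the induction. **(End of Proof)**

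For a matrix $E\in\mathbf R^{s\times q}$ of rank $s$, let

$$\mathcal B_E=\{B\in\mathbf R^{q\times s}:EB\text{ is symmetric}\}.$$

The map $P\mapsto PE^\top$ sends $\mathrm{Sym}_q$ onto $\mathcal B_E$, as is clear in a basis where $E=(I,0)$.

**Lemma 5:** Let $A_0$ be stable, and let $E_0(\zeta-A_0)^{-1}D_0$ have full row rank for all $|\zeta|=1$. Then the image of Lebesgue measure on a small neighborhood of $D_0$ under $D\mapsto PE^\top$ has a bounded density on $\mathcal B_E$, uniformly for $(A,E)$ near $(A_0,E_0)$.

**Proof:** Let $\pi_{A,E}(Q)=PE^\top$, where $P-APA^\top=Q$. Identify $\mathcal B_E$ with $\mathcal B_{E_0}$ by orthogonal projection. Then $\pi_{A,E}$ is a small linear perturbation of the surjection $\pi=\pi_{A_0,E_0}$. By Lemma 4, it suffices to show that $\pi$ is split at $D_0D_0^\top$.

Call $x\to x^+$ a *step* if $E_0x=0$ and $x^+-A_0x\in\operatorname{Im}D_0$. If $E_0x=0$, then $\pi(xx^\top-A_0xx^\top A_0^\top)=0$. Hence, for $Y\in\operatorname{Im}\pi^\top$ with $YD_0=0$, a step preserves the value $x^\top Yx$.

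Let $V_1$ consist of the starting points of chains of steps $x_0\to x_1\to\cdots$ that tend to zero. Let $V_2$ consist of the end points of chains $\cdots\to x_{-1}\to x_0$ that tend to zero backwards. Both are subspaces on which $x^\top Yx=0$.

Given $y\in\mathbf R^q$, the rank condition provides a continuous $u(\zeta)$ on the unit circle with

$$x(\zeta):=(\zeta-A_0)^{-1}(y+D_0u(\zeta))\in\ker E_0 .$$

Let $x_t$ be the real part of the Fourier coefficient of $\zeta^{-t-1}$ in $x(\zeta)$. Then $E_0x_t=0$, $x_t\to0$ as $|t|\to\infty$, and

$$x_t-A_0x_{t-1}\in[t=0]\,y+\operatorname{Im}D_0 .$$

Thus $x_0\in V_1$ and $x_0-y\in V_2$, so $y\in V_1+V_2$. **(End of Proof)**

### 4.2 Proof of Theorem 1

Put

$$e=\max_{i<q}\|CA^iz_1\|,\qquad g=\sum_{i<q}\|CA^iD\|^2,\qquad\Delta=\max\{\sqrt n\,e,\ \sqrt N\,g\}.$$

Let $\boldsymbol\epsilon$ consist of $\iota$ copies of $n^{-1/2}$ and $q$ copies of $N^{-1/4}$, and let $V=\psi(\boldsymbol\epsilon)^q$. We check the conditions of Lemma 1. Condition (a) follows from Lemma 2.

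Near the origin, the Cayley–Hamilton theorem gives $\|CA^iz_1\|\lesssim2^{-i}e$ and $\|CA^iD\|\lesssim2^{-i}\sqrt g$. Now $\Sigma-I=\mathcal T\mathcal T^\top$, where $\mathcal T$ is the block Toeplitz matrix of the $CA^iD$. Its operator norm is therefore $O(g)$. Equation (10) gives $nH\lesssim ne^2+Ng^2$ near the origin, and (b) follows from the lower bound of Lemma 2.

For (c), we take the union of two events. The case $\sqrt n\,e\ge u$ is covered by the last part of Lemma 1, with $Y=n^{-1/2}\sum_i(x_1^i,\dots,x^i_q)$.

For the case $\sqrt N\,g\ge u$, we use the total energy

$$Y=N^{-1/2}\Big(\sum_i\|X_i\|^2-pN\Big).$$

Its variance is unbounded for explosive $A$, but only its lower tail matters. Put $s=N^{-1/2}$, $s'=s/(1+s)$ and $S_T=\Sigma-I$. Gaussian integration gives, for any mean,

$$\mathbb E_\omega e^{-Y/2}\le e^{spN/2}\det(I+s\Sigma)^{-n/2}\le e^{p/4}\det(I+s'S_T)^{-n/2}. \tag{17}$$

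The matrix $I+s'S_T$ is the covariance of the system with output matrix $\sqrt{s'}\,C$. Divide time into blocks of length $q+1$. The covariance of a block given the earlier outputs can only decrease if the state at the start of the block is also given. It then equals $I+s'S_{q+1}$. An incomplete last block has conditional covariance $\succeq I$. Since $\operatorname{Tr}S_{q+1}\ge g$,

$$\det(I+s'S_T)\ge(1+s'g)^{\lfloor T/(q+1)\rfloor}.$$

The function $g$ is bounded on the support, so Eq. (17) yields $\mathbb E_\omega e^{-Y/2}\lesssim e^{-\alpha\sqrt Ng}$. Hence $\mathbb P_\omega(Y\le\alpha u)\lesssim e^{-\alpha u/2}$ whenever $\sqrt Ng\ge u$. Under the true model, $Y$ has mean $0$ and variance $2p$, so $\mathbb P^*(Y>\alpha u)$ also decays exponentially. This proves (c), and therefore

$$F(n,T)=-q\ln\psi(\boldsymbol\epsilon)+O(1).$$

With respect to $dt/t$, the integrand of Eq. (12) is a continuous piecewise power of $t$. Its integral is comparable to its maximum, multiplied by one plus the logarithmic length of any piece with exponent zero.

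For $\iota=0$, the exponents are $p$ and $p-q$. Thus $\psi\asymp N^{-\min\{p,q\}/4}(\ln N)^{[p=q]}$, which gives Eq. (4).

For $\iota=1$, the break points satisfy $n^{-1/2}\le N^{-1/4}$ exactly when $T\le n$. The exponents are $p,\ p-1,\ p-q-1$ in that case, and $p,\ p-q,\ p-q-1$ otherwise. It follows that

$$\psi\asymp\begin{cases}N^{-p/4}\min\{1,T/n\}^{1/4}\Lambda&(p\le q),\\N^{-q/4}n^{-1/2}\Lambda&(p>q),\end{cases}$$

which gives Eq. (5). **(End of Proof)**

### 4.3 Proof of Theorem 2

The stationary covariances are learned with accuracy $N^{-1/2}$, and the transient with accuracy $n^{-1/2}$. We first make this precise, and then compute the prior volume at these two scales. Put

$$\Gamma_j=CA^jPC^\top=\sum_{i\ge0}R_{i+j,i},\qquad\gamma=\max_{j<\ell}\|\bar\Gamma_j\|,\qquad\Delta=\max\{\sqrt n\,\delta,\ \sqrt N\,\gamma\}.$$

**Step 1: Divergence and tests.** The support is compact and contains only stable $A$. The recurrences of Sect. 4.1, which $\bar\Gamma_j$ also obeys, therefore give a constant $\theta<1$ with

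$$\|\bar\mu_i\|\lesssim\theta^i\delta,\qquad\|\bar R_{ij}\|\lesssim\theta^{i+j}\delta,\qquad\|\bar\Gamma_j\|\lesssim\theta^j\gamma. \tag{18}$$

By Eq. (9), the $(t+j,t)$ block of $\bar\Sigma$ is $\bar\Gamma_j+O(\theta^{j+2t}\delta)$. Equation (10) then gives

$$nH\lesssim N\gamma^2+n\delta^2\lesssim\Delta^2. \tag{19}$$

For $j<\ell$, let $Y_j^{(2)}=N^{-1/2}\sum_i\sum_{t\le T-j}x^i_{t+j}x_t^{i\top}$. Each entry has the form $N^{-1/2}\sum_iX_i^\top MX_i$, where $M$ is symmetric with operator norm at most one. Both $\|\mu\|$ and the operator norm of $\Sigma$ are bounded, so

$$\operatorname{Var}(X^\top MX)=2\operatorname{Tr}\big((M\Sigma)^2\big)+4\mu^\top M\Sigma M\mu\lesssim T .$$

Thus $Y^{(2)}$ has bounded variances. Moreover,

$$\mathbb E_\omega Y_j^{(2)}-\mathbb E^*Y_j^{(2)}=\sqrt{n/T}\,\big((T-j)\bar\Gamma_j+O(\delta)\big),\qquad T-j\asymp T .$$

Together with Eq. (11), this shows that $(Y^{(1)},Y^{(2)})$ gives condition (c).

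**Step 2: Upper bound on the volume.** Let $0<\epsilon'\le\epsilon$. Let $\boldsymbol\epsilon$ consist of $p$ copies of $\epsilon'$ followed by $q^*-p+\iota$ copies of $\epsilon$. We claim that

$$\varphi\{\gamma\le\epsilon',\ \delta\le\epsilon\}\lesssim\epsilon'^{\,d_1}\epsilon^{d_2}\psi(\boldsymbol\epsilon)^k. \tag{20}$$

Choose $q^*$ rows of $\mathcal O^*$, beginning with the rows of $C^*$, that form an invertible matrix $E^*$. Let $E=E(A,C)$ consist of the same rows of $\mathcal O$. Put $B=PE^\top$ and $B^*=P^*E^{*\top}$. We apply Lemma 3 with $h'=p$ to the columns of $B$, followed by $z_1$ if $\iota=1$. Its controllability assumption is the one in the theorem.

The first $p$ columns of $CA^iB$ form $\Gamma_i$. All its entries occur in the matrices $CA^iP(CA^j)^\top=\sum_{t\ge0}R_{i+t,j+t}$. By Eq. (18), we have $e_j\lesssim\epsilon_j$ on the set in Eq. (20).

Suppose first that $\epsilon$ is below a small constant $\epsilon_0$. The set then lies in finitely many small neighborhoods of zeros of $\delta$. On $|\zeta|=1$, the product of $E(\zeta-A)^{-1}D$ with its conjugate transpose is determined by the $R_{ij}$. At a zero of $\delta$, it equals its true value. That value is positive definite because $E^*$ and $D^*$ are invertible. By Lemma 5, integration over $D$ is bounded by a constant times integration over $B$ in a bounded part of $\mathcal B_E$.

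To remove the symmetry constraint, let $E^+=E^\top(EE^\top)^{-1}$. Every $\hat B\in\mathbf R^{q\times q^*}$ can be written uniquely as

$$\hat B=B+E^+\Xi,\qquad B\in\mathcal B_E,\quad\Xi\text{ strictly upper triangular}, \tag{21}$$

and this decomposition has Jacobian $\asymp1$. The box $|\Xi_{ij}|\le\epsilon_j$ has volume $\prod_{j\le q^*}\epsilon_j^{j-1}$. For $\Xi$ in this box, $\hat B$ still satisfies $e_j\lesssim\epsilon_j$. Lemma 3 thus bounds the left side of Eq. (20) by a constant times

$$\frac{\epsilon'^{\,2pq^*}\epsilon^{q^*(q^*-p+\iota)}\psi(\boldsymbol\epsilon)^k}{\prod_{j\le q^*}\epsilon_j^{j-1}}=\epsilon'^{\,d_1}\epsilon^{d_2}\psi(\boldsymbol\epsilon)^k. \tag{22}$$

Now suppose that $\epsilon\ge\epsilon_0$, as happens for a single sequence. The claim is trivial unless $\epsilon'$ is small. Discard the condition on $\delta$ and repeat the argument near the zeros of $\gamma$, using $E=C$ and only the $p$ columns of $PC^\top$.

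At such a zero, the product of $C(\zeta-A)^{-1}D$ with its conjugate transpose is

$$\Gamma_0+\sum_{j\ge1}(\Gamma_j\zeta^{-j}+\Gamma_j^\top\zeta^j).$$

It equals its true value, which is positive definite. So Lemma 5 applies again. The resulting bound is $\epsilon'^{\,d_1}\psi(\epsilon',\dots,\epsilon')^k$, with $p$ tolerances. Since $\epsilon\ge\epsilon_0$, this implies Eq. (20).

**Step 3: Lower bound on the volume.** Let $\epsilon\le1$. We claim that

$$\varphi\{\gamma\le\epsilon'/\alpha,\ \delta\le\epsilon/\alpha\}\gtrsim\epsilon'^{\,d_1}\epsilon^{d_2}\psi_{\sqrt\epsilon}(\boldsymbol\epsilon)^k. \tag{23}$$

In $\omega^\circ$, replace $D^*\oplus0$ by $D^*\oplus\beta I$, where $\beta>0$ is so small that $\varphi$ is bounded below near the new point. There $D$ is invertible, so $D\mapsto P$ is a submersion. Hence $(A,C,z_1,P)$ has a density bounded below near the corresponding point, at which $P=P^*\oplus\beta^2I$ and $PE^\top=\binom{B^*}0$.

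Take the set of $(A,\hat B,z_1,C)$ given by the lower bound of Lemma 3, in a small neighborhood and with $\tau=\sqrt\epsilon$. In Eq. (21) we have $\Xi_{ij}=(E\hat B)_{ij}-(E\hat B)_{ji}$ for $i<j$. Since $E^*B^*$ is symmetric,

$$|\Xi_{ij}|\lesssim\epsilon_i+\epsilon_j\le2\epsilon_j.$$

So $B$ also satisfies $e_j\lesssim\epsilon_j$. By Fubini's theorem and the calculation in Eq. (22), the resulting set of $(A,B,z_1,C)$ has measure at least a constant times the right side of Eq. (23). For each of its points, the matrices $P$ near $P^*\oplus\beta^2I$ with $PE^\top=B$ form a set of volume $\asymp1$ in that fiber.

For all these parameters, $\gamma\lesssim\epsilon'$ and $\|\bar\mu_i\|\lesssim\epsilon$. It remains to bound $\bar R_{ij}$. Write

$$P=B(EB)^{-1}B^\top+\tilde P.$$

The matrix $\tilde P$ is bounded and symmetric, with $E\tilde P=0$. Thus $\tilde P=\Pi\tilde P\Pi$, where $\Pi$ is the orthogonal projection onto $\ker E$.

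If $k>0$ and $o$ is a row of $\mathcal O$, the product of the singular values of $\binom Eo$ is $\det(EE^\top)^{1/2}\|o\Pi\|$. This product is $O(\sigma_{q^*+1}(\mathcal O))$. Hence $\|\mathcal O\Pi\|\lesssim\sqrt\epsilon$ and $\mathcal O\tilde P\mathcal O^\top=O(\epsilon)$. If $k=0$, then $\tilde P=0$.

We also have $\mathcal OB=\mathcal O^*B^*+O(\epsilon)$, which contains $EB$ as a submatrix, and $B^*(E^*B^*)^{-1}B^{*\top}=P^*$. Therefore

$$\mathcal OP\mathcal O^\top=\mathcal O^*P^*\mathcal O^{*\top}+O(\epsilon).$$

The recurrence extends this estimate to $CA^iP(CA^j)^\top$ for $i,j\le\ell$. Since $DD^\top=P-APA^\top$, we obtain $\delta\lesssim\epsilon$. This proves Eq. (23).

**Step 4: Evaluation.** Set $\epsilon'=N^{-1/2}$ and $\epsilon=n^{-1/2}$. The integrand of Eq. (12) equals $\epsilon'^p/t$ on $[\epsilon',\epsilon]$. Beyond $\epsilon$ it has the extra factor $(\epsilon/t)^{q^*-p+\iota}$, whose exponent is positive exactly when $d_2>0$. Hence

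$$\psi_{\sqrt\epsilon}(\boldsymbol\epsilon)\asymp\psi(\boldsymbol\epsilon)\asymp\begin{cases}N^{-p/2}\ln T&(d_2>0),\\N^{-p/2}\ln N&(d_2=0).\end{cases}$$

Take $V=N^{-d_1/2}n^{-d_2/2}\psi(\boldsymbol\epsilon)^k$. Equation (20) gives condition (a), and Eqs. (19) and (23) give (b). Lemma 1 yields the theorem. **(End of Proof)**

### 4.4 Proof of Theorem 3

Take $\Delta=\sqrt n\,\delta$. Equation (11) gives condition (c). Since $T$ is fixed, Eq. (10) and the recurrence give $H\lesssim\delta^2$. It remains to find the order of $\varphi\{\delta\le\epsilon\}$ for small $\epsilon$. We do this by averaging over the rotations $D\mapsto DO$, $O\in O(q)$, which preserve $\delta$.

Choose $D_1^*\in\mathbf R^{q^*\times r}$ with $D_1^*D_1^{*\top}=D^*D^{*\top}$. By observability, $J_1^*=\mathcal O^*D_1^*$ has rank $r$. Write $J=\mathcal OD=(J_1,J_2)$, where $J_1$ has $r$ columns. The blocks of $JJ^\top-J_1^*J_1^{*\top}$ are the $\bar R_{ij}$. Define

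$$\mathcal G_\epsilon=\Big\{\omega:\ \max_{i<\ell}\|\bar\mu_i\|\le\epsilon,\ \|J_1-J_1^*\|\le\epsilon,\ \|J_2\|\le\sqrt\epsilon\Big\}.$$

Let $\mathcal U_\epsilon$ be the set of $O\in O(q)$ whose upper left $r\times r$ block satisfies $\|O_{11}-I\|\le\epsilon$. We need three facts.

(i) *On $\mathcal G_\epsilon$ we have $\delta\lesssim\epsilon$. Conversely, if $\delta\le\epsilon$, some rotation takes $\omega$ into $\mathcal G_{\epsilon/\alpha}$.*

The first statement is immediate. For the second, multiply on the left by a fixed invertible matrix so that $J_1^*=\binom I0$. By the polar decomposition, rotate $J$ into the form $\begin{pmatrix}J_{11}&0\\J_{21}&J_{22}\end{pmatrix}$ with $J_{11}\succeq0$. Then

$$J_{11}^2=I+O(\epsilon),\qquad J_{21}J_{11}=O(\epsilon),\qquad J_{22}J_{22}^\top=O(\epsilon),$$

which gives the required bounds.

(ii) *Let $\omega\in\mathcal G_\epsilon$. Every rotation in $\mathcal U_\epsilon$ takes $\omega$ into $\mathcal G_{\epsilon/\alpha}$. Every rotation that keeps $\omega$ in $\mathcal G_\epsilon$ lies in $\mathcal U_{\epsilon/\alpha}$.*

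We have

$$JO=(J_1O_{11}+J_2O_{21},\ J_1O_{12}+J_2O_{22}),\qquad\|O_{12}\|^2=\|O_{21}\|^2=r-\|O_{11}\|^2.$$

The first statement follows directly. For the second, the last block of $JO$ gives $O_{12}=O(\sqrt\epsilon)$. Then $J_2O_{21}=O(\epsilon)$, and the first block gives $O_{11}=I+O(\epsilon)$.

(iii) *The Haar measure of $\mathcal U_\epsilon$ is $\asymp\epsilon^{r(q-1)/2}$.*

Near $\binom I0$, the first $r$ columns of $O$ have as coordinates $O_{21}$ and the skew-symmetric part $\Xi$ of $O_{11}$. Orthogonality gives $\|O_{11}-I\|\asymp\|\Xi\|+\|O_{21}\|^2$. The exponent is therefore $r(r-1)/2+r(q-r)/2$.

Let $h_\epsilon(\omega)$ be the Haar measure of the rotations that take $\omega$ into $\mathcal G_\epsilon$. Facts (i)–(iii) give

$$\epsilon^{r(q-1)/2}\,[\delta\le\alpha\epsilon]\ \lesssim\ h_\epsilon(\omega)\ \lesssim\ \epsilon^{r(q-1)/2}\,[\delta\le\epsilon/\alpha]. \tag{24}$$

For a bounded rotation-invariant set $U$, Fubini's theorem gives $\int_Uh_\epsilon\,d\omega=\operatorname{Vol}(U\cap\mathcal G_\epsilon)$. Lemma 3 evaluates this volume. We take $B=(z_1,D)$ and $B^*=(z_1^*,D_1^*,0)$, omitting the first column if $\iota=0$. The tolerances $\boldsymbol\epsilon$ are $h'=r+\iota$ copies of $\epsilon$ and $q-r$ copies of $\sqrt\epsilon$.

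For the upper bound, let $U$ contain the support of $\varphi$. For the lower bound, let $U$ be the union of all rotations of a small closed ball about $\omega^\circ$. This compact set is covered by finitely many rotations of an open set on which $\varphi$ is bounded below. We obtain

$$\varphi\{\delta\le\epsilon\}\asymp\epsilon^{\,q^*(p+r+\iota)+q^*(q-r)/2-r(q-1)/2}\,\psi(\boldsymbol\epsilon)^k. \tag{25}$$

With respect to $dt/t$, the integrand of $\psi$ has exponents $p$, $p-r-\iota$ and $p-q-\iota$. Its values at $t=\epsilon,\sqrt\epsilon,1$ are $\epsilon^p$, $\epsilon^{(p+r+\iota)/2}$ and $\epsilon^{(q+r+2\iota)/2}$. So $\psi$ is comparable to the largest of these, with one extra factor $\ln(1/\epsilon)$ exactly when $p=r+\iota$ or $p=q+\iota$.

Let $V$ be the right side of Eq. (25) at $\epsilon=n^{-1/2}$. Conditions (a) and (b) hold, and Lemma 1 gives Eqs. (7) and (8). **(End of Proof)**

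## 5. Discussions

First, we compare the results with [9], where $q^*=0$ and $T$ is fixed.

| Initial state | Upper bound on $\lambda_1$ in [9] | Exact $\lambda_1$ | Exact $m_1$ |
|---|---|---|---|
| learned | $\frac q2\min\{p,\frac32q+1\}$ | $\frac q4\min\{p+1,q+2\}$ | $q+1$ if $p\in\{1,q+1\}$, otherwise $1$ |
| zero | $\frac q4\min\{p,q\}$ | $\frac q4\min\{p,q\}$ | $q+1$ if $p=q$, otherwise $1$ |

The bound in Theorem 1 of [9] is attained only for $p=1$. The leading coefficient in Theorem 2 of [9] is exact, while the order at $p=q$ is $q+1$, against the value $2$ used in that bound. For $p=q=1$ and $z_1=0$, we recover their Corollary 1.

Second, the behavior for long sequences cannot be read off from the fixed-length coefficient. For white noise with learned $z_1$ and $p\le q$, the coefficient of $\ln n$ at fixed $T$ is $q(p+1)/4$. The coefficient of $\ln T$ at fixed $n$ is $pq/4$. Equation (5) places the change between these regimes at $T\asymp n$. In Theorem 2 with $d_2>0$, the term $-k\ln\ln T$ appears although $m_1=1$ for every fixed $T$.

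Third, the formulas measure the evidence against redundant states. Under the conditions of Theorem 2, let $Z_q$ denote the marginal likelihood of the model with $q$ states. For a single sequence,

$$\ln\frac{Z_{q^*}}{Z_q}=(q-q^*)\Big(\frac p2\ln T-\ln\ln T\Big)+O_p(1).$$

A BIC penalty based on the count $d_1$ of stationary parameters charges $p\ln T$ for each added state, twice the leading term above. For fixed $T$, Theorem 3 supplies the coefficients for all true orders, which are required by criteria such as the singular BIC [18]. It also shows that the true system enters these coefficients only through $q^*$ and $r$.

Last, we state what has not been proved. When $q^*>0$, the uniform formula assumes a prior on stable matrices. It does not cover $0<q^*<p$ or the degenerate systems excluded from Theorem 2, for which we have only the fixed-length result. The bounded remainders are not evaluated.

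## 6. Conclusions

We determined the free energy of redundant LDS up to a remainder bounded uniformly in the number and the length of the sequences. The result covers white noise in all dimensions and almost every stable true system with $q^*\ge p$, and it includes learning from a single trajectory. For fixed length, the exact coefficients were found for every true system, which answers the question left open in [9]. The uniform problem for nonzero true systems with more outputs than states remains open.

## References

[1] G. Schwarz, "Estimating the dimension of a model," Ann. Statist., vol.6, no.2, pp.461–464, 1978.

[2] J.C.C. Chan and W. Zhang, "Bayesian model comparison for nonlinear state space models without posterior sampling," arXiv:2610.34629, 2026.

[3] S. Veres, "Asymptotic distributions of likelihood ratios for overparametrized ARMA processes," J. Time Ser. Anal., vol.8, no.3, pp.345–357, 1987.

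[4] F. Kleibergen and H. Hoek, "Bayesian analysis of ARMA models using noninformative priors," Econometric Institute Report 9553/B, 1996.

[5] S. Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, 2009.

[6] M. Aoyagi and S. Watanabe, "Stochastic complexities of reduced rank regression in Bayesian estimation," Neural Netw., vol.18, pp.924–933, 2005.

[7] S. Pepin Lehalleur and R. Rimányi, "Geometry of the fibers of the multiplication map of deep linear neural networks," arXiv:2411.19920, 2024.

[8] T. Naito and K. Yamazaki, "A study on Bayesian learning of one-dimensional linear dynamical systems," Lecture Notes Comput. Sci., vol.5863, pp.110–117, Springer, 2009.

[9] T. Naito and K. Yamazaki, "Asymptotic marginal likelihood on linear dynamical systems," IEICE Trans. Inf. & Syst., vol.E97-D, no.4, pp.884–892, 2014.

[10] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," Ann. Statist., vol.25, no.6, pp.2451–2492, 1997.

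[11] S. Ghosal, J.K. Ghosh, and A.W. van der Vaart, "Convergence rates of posterior distributions," Ann. Statist., vol.28, no.2, pp.500–531, 2000.

[12] S. Walker, "New approaches to Bayesian consistency," Ann. Statist., vol.32, no.5, pp.2028–2043, 2004.

[13] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

[14] J. Adriaenssens and L. Le Bruyn, "Local quivers and stable representations," arXiv:math/0010251, 2000.

[15] C.N. Nett, C.A. Jacobson, and M.J. Balas, "A connection between state-space and doubly coprime fractional representations," IEEE Trans. Autom. Control, vol.29, no.9, pp.831–832, 1984.

[16] T. Kailath, Linear Systems, Prentice-Hall, 1980.

[17] R.J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, 1982.

[18] M. Drton and M. Plummer, "A Bayesian information criterion for singular models," J. R. Stat. Soc. B, vol.79, no.2, pp.323–380, 2017.
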